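# A Polynomial-Time Estimator for Exact System Identification from Partial Observations under Sparse Adversarial Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of a partially observed linear system from one trajectory driven by Gaussian inputs. At each time, with probability $p$, an adversary who knows the past corrupts the state and the measurement. The system is otherwise noise-free. For such attacks, the known guarantees for tractable estimators leave an error that does not vanish with the trajectory length, unless the system is nilpotent. We give an estimator that, with high probability, recovers a minimal system exactly up to similarity when $p\le 1/(100\nu)$, where $\nu$ is the observability index. In real arithmetic, it runs in time polynomial in the size of the data. Given $\nu$ and the controllability index $\mu$, it needs a trajectory of length $(1-p)^{-\mu}$ times a polynomial in the dimensions and in the logarithms of the signal size and a condition number. This covers marginally stable systems and attacks exponentially large in the dimension, but not exponentially growing trajectories. Both requirements are close to necessary. Near every minimal system, identification is impossible when $p\ge1.4/\nu$, and it requires at least $\frac12(1-p)^{-\mu}$ samples.

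## I. Introduction

System identification infers the parameters of a dynamical system from its inputs and outputs [1]. In safety-critical applications, some of the disturbances may be chosen by an attacker. When the whole state is measured, an attack spoils only one state equation, and convex non-smooth estimators can recover the system exactly in finite time [2], [3].

Most systems, however, are only partially observed. Least squares then estimates the Markov parameters if the disturbances are stochastic [4], [5], or if they do not use recent information [6]. Kim and Lavaei [7] allowed arbitrary attacks at random times. For a stable system and an attack probability $p<1/(4k-2)$, they showed that the $\ell_1$-norm estimator has an error proportional to $\|A^{2k-1}\|_2$. This gives exact recovery for nilpotent systems. For other systems, the bound does not improve with more data. The same error floor appears for the $\ell_2$-norm estimator [8] and for nonlinear systems [9]. Vanishing errors have been obtained when the observation matrix is known and the attacks are confined to a suitable known subspace [8], [10]. Other work treats outliers in stable autoregressions driven by Gaussian noise [11], [12].

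The floor comes from truncating the impulse response. Regressing each output on past outputs as well as past inputs avoids the truncation, but it creates a computational problem. An attack on the hidden state spoils several consecutive equations, so it corrupts regressors and responses together. Efficient distribution-free regression requires the corruption of a sample to be independent of its regressor [13], [14]. Methods that tolerate corrupted regressors need the clean ones to be well spread [15], which can fail when an adversary steers the state. Without such assumptions, the regression is an instance of robust subspace recovery, which is Small-Set-Expansion hard in general [16]. One could wait for an attack-free stretch long enough to determine the system, but that can take time exponential in the dimension (Example 1).

We show that the dynamics make the problem tractable. Let $\nu$ and $\mu$ be the observability and controllability indices. For Gaussian inputs, no noise other than the attacks, and signals bounded by $R$, we prove the following.

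1. If $p\le1/(100\nu)$, a polynomial-time estimator learns the Markov parameters up to any lag $k$ with error $\exp(-\Omega(\sqrt T))$. This holds once the trajectory length $T$ exceeds $(1-p)^{-k}$ times a polynomial in $k$, the dimensions, $\log R$ and the logarithm of a condition number (Theorem 1).
2. If the system is also minimal and $k\ge\mu$, one more regression recovers it exactly up to similarity (Theorem 2).
3. Near every minimal system, no estimator succeeds if $p\ge1.4/\nu$ or if $T<\frac12(1-p)^{-\mu}$ (Theorem 3).

To our knowledge, this is the first polynomial-time exact recovery guarantee for non-nilpotent, partially observed systems under attacks in unrestricted directions.

The estimator divides the trajectory into windows, and each window into blocks. Suppose that in most windows, block $j$ is a known linear function of the inputs and earlier outputs, except for $s$ unexplained coordinates. When we regress block $j+1$ on these data and coordinates, the attacks that spoil the equation can affect only $s$ regressors. We show that such a regression can be solved efficiently, leaving at most $s/2$ unexplained coordinates. After logarithmically many blocks, none remain.

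Several ingredients have precedents. The spectral constraint on discarded samples is from [14], and comparing a fraction of outliers with a ratio of dimensions is from [16]. Separating an iterate from the unknown outlier indicator follows [17], and our convergence proof is the perceptron argument [18]. Our weights are a signed variant of online leverage scores [19]. The new ingredients are the halving guarantee of Lemma 2 and the recursion built on it.

Sections II and III give the preliminaries and the model. Section IV estimates the Markov parameters, and Section V retrieves the system. Section VI proves the lower bounds, and Section VII concludes.

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, $\sigma_n(\cdot)$ is the $n$th largest singular value, and $\preceq$ is the semidefinite order. For a matrix $X$, we write $X^\dagger$ for its pseudoinverse, $\operatorname{Im}X$ for its column space, and $X_K$ for its rows indexed by $K$. The vector $(a,b)$ stacks $a$ and $b$, and $[M]=\{1,\dots,M\}$. Running times count operations on real numbers, including rounding. A singular value or symmetric eigenvalue decomposition of an $M\times d$ matrix with $M\ge d$ is charged $O(Md^2)$ operations.

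## II. Preliminaries

*Definition 1 (Indices):* The observability index $\nu$ is the least $j\ge1$ at which the rank of $[C^T\ (CA)^T\cdots(CA^{j-1})^T]$ is maximal. The controllability index $\mu$ is the least $j\ge1$ at which the rank of $[B\ AB\cdots A^{j-1}B]$ is maximal. A system of order $n\ge1$ is minimal if both maximal ranks equal $n$.

*Definition 2 (Light rows):* A set $O$ of rows is $\theta$-light for a matrix $X$ if $\|X_Oc\|^2\le\theta\|Xc\|^2$ for all $c$.

We use three standard facts.

- If $Z$ is Gaussian with variance $\sigma^2$ and any mean, then $\mathbb P(|Z|\le t)\le t/\sigma$.
- For $\eta\le\rho$, every subset of a ball of radius $\rho$ in $\mathbb R^d$ contains an $\eta$-net of size at most $(3\rho/\eta)^d$ [20].
- From $D,CB,\dots,CA^{2n-1}B$, the Ho–Kalman algorithm computes a minimal system of order $n$ up to similarity in polynomial time [21].

**Lemma 1.** *Let $(\mathcal G_i)$ be a filtration. Let $g_i\in[0,1]$ be $\mathcal G_i$-measurable, let $\chi_i\in\{0,1\}$ be $\mathcal G_{i+1}$-measurable, and put $q_i=\mathbb P(\chi_i=1\mid\mathcal G_i)$. For $\zeta>0$, each of*

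$$\sum_{i=1}^M\chi_ig_i\le\frac98\sum_{i=1}^Mq_ig_i+5\zeta,\qquad \sum_{i=1}^M\chi_ig_i\ge\frac12\sum_{i=1}^Mq_ig_i-\zeta$$

*fails with probability at most $e^{-\zeta}$.*

*Proof:* On $[0,1]$ we have $e^{g/5}-1\le9g/40$ and $e^{-g}-1\le-g/2$. Hence $\exp(\frac15\sum(\chi_i-\frac98q_i)g_i)$ and $\exp(\sum(\frac12q_i-\chi_i)g_i)$ are supermartingales. Apply Markov's inequality. ∎

## III. Problem Formulation

We observe $(u_t,y_t)$ for $0\le t<T$ from the system

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+Du_t+v_t,\tag{1}$$

where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^r$. The model of [7] has $v_t=0$.

*Assumption 1 (Probabilistic attack):* There is a filtration $(\mathcal F_t)$ such that $x_0$ is $\mathcal F_0$-measurable and $u_t,\xi_t,w_t,v_t$ are $\mathcal F_{t+1}$-measurable. The input $u_t\sim N(0,I_m)$, the indicator $\xi_t\sim\mathrm{Bernoulli}(p)$ and $\mathcal F_t$ are mutually independent. If $\xi_t=0$, then $w_t=0$ and $v_t=0$.

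The attack values may therefore depend on the system, the current input and the whole past.

*Assumption 2 (Attack probability):* The estimator is given $p$ and an integer $\ell\ge\nu$ with $p\le1/(100\ell)$.

*Assumption 3 (Signal size):* For some $R\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, all entries of $u_t$ and $y_t$ for $t<T$ lie in $[-R,R]$.

*Definition 3 (Markov parameter matrix):* For $k\ge1$, let $G_k^*=[D\ \ CB\ \cdots\ CA^{k-1}B]$.

Fix $k$ and put

$$h=\lfloor\log_2(r\ell)\rfloor+1,\qquad J=h+\lceil k/\ell\rceil,\qquad d=(J+2)(m+r)\ell .$$

Note that $J\ge2$ and $d\ge8$. Let $T=M(J+2)\ell$. Divide the trajectory into $M$ consecutive *windows*, each made of *blocks* $0,\dots,J+1$ of length $\ell$. Block $j$ of window $i$ starts at time $t(i,j)$ and has stacked inputs $U_{i,j}$ and outputs $Y_{i,j}$. A block is *clean* if $\xi_t=0$ throughout it.

A clean block with initial state $x$ has output $Y=\mathcal Ox+\mathcal TU$ and final state $A^\ell x+\mathcal CU$. Here $\mathcal O$ stacks $C,\dots,CA^{\ell-1}$, $\mathcal C=[A^{\ell-1}B\cdots B]$, and $\mathcal T$ is the lower block-triangular Toeplitz matrix of $D,CB,\dots,CA^{\ell-2}B$.

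Put $\Phi=\mathcal OA^\ell\mathcal O^\dagger$ and $\Phi_u=\mathcal{OC}-\Phi\mathcal T$. Since $\ell\ge\nu$, the kernel of $\mathcal O$ is $A$-invariant, so $\Phi\mathcal O=\mathcal OA^\ell$. If blocks $j$ and $j+1$ are clean, then

$$Y_{i,j+1}=\Phi Y_{i,j}+\Phi_uU_{i,j}+\mathcal TU_{i,j+1}.\tag{2}$$

Let $\bar k=(J-h)\ell\ge k$ and $\bar U_i=(U_{i,h},\dots,U_{i,J+1})$. If blocks $h,\dots,J$ are clean, then

$$Y_{i,J}=\mathcal OA^{\bar k}x_{t(i,h)}+\mathcal M\bar U_i,\qquad \mathcal M=[\mathcal H\ \ \mathcal T\ \ 0],\tag{3}$$

where $\mathcal H=\mathcal O[A^{\bar k-1}B\cdots B]$ is a Hankel matrix with its block columns reversed. Up to the order of its blocks, $G_k^*$ is a submatrix of $\mathcal M$. It therefore suffices to estimate $\mathcal M$.

The estimator uses the parameters

$$\phi=(1-p)^k,\qquad M_0=10^8r\ell J^4d^4/\phi,\qquad \beta=\exp\sqrt{M/M_0},$$

$$\Lambda=25J^2d^2\log\beta,\qquad \tau=\frac{\phi}{1600\Lambda},\qquad \varepsilon_j=\beta^{\,j-J-5}.$$

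With $\Gamma=\max\{1,\|\Phi\|,\|\Phi_u\|,\|\mathcal T\|\}$, our requirement on the trajectory length is

$$M\ge M_0\log^2(100Md\,\Gamma R/\delta).\tag{4}$$

The estimator does not need to know $n$, $\Gamma$, $R$ or $\delta$. We assume (4) throughout Sections IV and V. Since $2^h\le2r\ell$, it gives

$$\beta\ge100Md\,\Gamma R/\delta,\qquad M\ge d,\qquad\Lambda\ge1,\qquad 2^{-h}M\ge40\Lambda/\tau.\tag{5}$$

## IV. Estimation of the Markov Parameter Matrix by Rank Halving

### A. Regression with a Few Corrupted Regressors

Let $\mathbf X,\mathbf F,\mathbf Y$ be matrices with a common row set $\mathcal I$, where $\mathbf F$ has $s\ge0$ columns. We wish to regress $\mathbf Y$ on $[\mathbf X\ \mathbf F]$. The corrupted rows will be light for $\mathbf X$, but they may dominate $\mathbf F$.

**Procedure TRIM.** The procedure also receives a set $S\subseteq\mathcal I$ of rows that it may discard, and numbers $N,\lambda\ge0$. It starts from $z=0\in\mathbb R^S$. In each iteration it sets $\Delta=\{i\in S:z_i\ge13/48\}$ and $K=\mathcal I\setminus\Delta$, and performs the first applicable step.

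1. If $|\Delta|>4N$, let $\pi$ be the uniform distribution on $\Delta$. Set $z\leftarrow z-\pi/48$.
2. If $\|\mathbf X_\Delta c\|^2>\frac15\|\mathbf Xc\|^2$ for some $c$, let $\pi$ be the distribution on $\Delta$ proportional to $(\mathbf Xc)_i^2$. Set $z\leftarrow z-\pi/48$.
3. Otherwise, compute the least-squares fit $\Psi=[\mathbf X_K\ \mathbf F_K]^\dagger\mathbf Y_K$ and its residual $Z=\mathbf Y_K-[\mathbf X_K\ \mathbf F_K]\Psi$. Let the $\kappa$ columns of $W$ be the right singular vectors of $Z$ with singular values above $\lambda$.
   - If $\kappa\le s/2$, return $(K,\Psi,W)$.
   - If not, let $\Pi$ project onto the orthogonal complement of $\operatorname{Im}\mathbf X_K$ in $\mathcal V=\operatorname{Im}[\mathbf X_K\ \mathbf F_K\ \mathbf Y_KW]$. Put $\pi_i=\Pi_{ii}/(3\kappa)$ on $K\cap S$ and $\pi_i=0$ elsewhere. Set $z\leftarrow z+\pi/48$.

The test in step 2 is an eigenvalue computation.

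**Lemma 2.** *Suppose that a set $O\subseteq S$ with $|O|\le N$ is $\frac1{20}$-light for $\mathbf X$, and that some $\Psi^*$ satisfies*

$$\big\|(\mathbf Y-[\mathbf X\ \mathbf F]\Psi^*)_{\mathcal I\setminus O}\big\|\le\lambda/4.\tag{6}$$

*Then TRIM returns after at most $48^2|O|$ updates. It discards at most $4N$ rows, $W$ has at most $s/2$ columns, and $\|Z(I-WW^T)\|\le\lambda$. If $s=0$, then also $\|\mathbf X(\Psi-\Psi^*)\|\le\frac32\lambda$.*

*Proof:* We show that every update moves $z$ toward the indicator vector $\mathbf 1_O$. Write $\pi(O)=\sum_{i\in O}\pi_i$. In steps 1 and 2, we have $\pi(O)\le12/48$ and $\pi^Tz\ge13/48$.

Consider an update in step 3. The rank of $\Pi$ is at most $s+\kappa<3\kappa$. Hence $\sum_i\pi_i\le1$ and $\pi^Tz\le13/48$. We claim that $\pi(O)\ge14/48$.

For nonzero $c\in\operatorname{Im}W$, let $g=(\mathbf Y_K-[\mathbf X_K\ \mathbf F_K]\Psi^*)c\in\mathcal V$. Obtain $\bar g$ from $g$ by zeroing the entries outside $O$. Optimality of least squares gives $\|g\|\ge\|Zc\|>\lambda\|c\|$. By (6), $\|g-\bar g\|\le\|g\|/4$, so

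$$\|\bar g\|^2\ge\tfrac{15}{16}\|g\|^2>0.$$

Thus $c\mapsto\bar g$ is injective, and its image is a $\kappa$-dimensional space of vectors supported on $O\cap K$. The projection of $\bar g$ onto $\mathcal V$ has squared norm at least $(\bar g^Tg)^2/\|g\|^2\ge\frac{15}{16}\|\bar g\|^2$.

Since step 2 did not apply, $\|\mathbf X_Kc'\|^2\ge\frac45\|\mathbf Xc'\|^2$ for all $c'$. So $O\cap K$ is $\frac1{16}$-light for $\mathbf X_K$. By the Cauchy–Schwarz inequality, the projection of $\bar g$ onto $\operatorname{Im}\mathbf X_K$ has squared norm at most $\frac1{16}\|\bar g\|^2$. Hence $\|\Pi\bar g\|^2\ge\frac78\|\bar g\|^2$. Summing over an orthonormal basis of the image gives $\sum_{i\in O\cap K}\Pi_{ii}\ge\frac78\kappa$, which proves the claim.

Every update therefore has the form $z\leftarrow z+\pi'/48$ with $\|\pi'\|\le1$ and $\pi'^T(\mathbf 1_O-z)\ge1/48$. It decreases $\|\mathbf 1_O-z\|^2$ by at least $48^{-2}$, and this quantity starts at $|O|$. The stated properties of $K$, $W$ and $Z$ follow from the stopping rule.

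If $s=0$, then $\|Z\|\le\lambda$, and (6) gives $\|\mathbf X_{K\setminus O}(\Psi-\Psi^*)\|\le\frac54\lambda$. The last assertion follows because $\|\mathbf X_{K\setminus O}c\|^2\ge\frac34\|\mathbf Xc\|^2$ for all $c$. ∎

### B. Causal Weights

Attacked windows need not be light, for two reasons. A few windows may dominate some direction. Also, rejecting the windows that fail a test may leave mostly attacked ones in some direction. One weighting handles both problems.

Let $S\subseteq P\subseteq[M]$, and let vectors $(a_i)_{i\in P}$ be given. Start from $H=\varepsilon_0^2I$. For $i\in P$ in increasing order, set

$$\omega_i=\min\Big\{1,\frac{\tau}{a_i^TH^{-1}a_i}\Big\},\qquad H\leftarrow\begin{cases}H+\omega_ia_ia_i^T,&i\in S,\\ H-\omega_ia_ia_i^T,&i\notin S,\end{cases}\tag{7}$$

with $\omega_i=1$ if $a_i=0$. Note that $\omega_i$ does not depend on whether $i\in S$.

**Lemma 3.** *Let $V=\varepsilon_0^2I+\sum_{i\in S}\omega_ia_ia_i^T$. Then $\omega_ia_ia_i^T\preceq\tau V$ for all $i\in P$, $\sum_{i\in P}\omega_ia_ia_i^T\preceq2V$, and*

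$$|\{i\in S:\omega_i<1\}|\le\frac54|P\setminus S|+\frac2\tau\log\det(V/\varepsilon_0^2).$$

*Proof:* At each step $\omega_ia_ia_i^T\preceq\tau H$, so $0\prec H\preceq V$ throughout. This gives the first assertion. Positivity of the final $H$ gives the second.

An index in $S$ never decreases $\log\det H$, and it increases it by $\log(1+\tau)\ge\frac\tau{1+\tau}$ if $\omega_i<1$. An index outside $S$ decreases it by at most $\frac\tau{1-\tau}$. The total increase is at most $\log\det(V/\varepsilon_0^2)$. Since $\tau\le1/9$, the third assertion follows. ∎

### C. The Estimator

*Definition 4 (Rule):* A rule is a list of matrix pairs $(W_j,\Theta_j)_{j=0}^J$ with $W_0=I_{r\ell}$ and $\Theta_0=0$. For $j\ge1$, we require that $W_j$ has at most $2^{-j}r\ell$ columns, that $\|W_j\|\le2$ and $\|\Theta_j\|\le\beta^j$, and that all entries lie in $\varepsilon_0\mathbb Z$.

A rule defines regressors $a_{i,j}$, unexplained coordinates $f_{i,j}$ and errors $e_{i,j}$ by

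$$a_{i,0}=(U_{i,0},\dots,U_{i,J+1}),\qquad f_{i,j}=W_j^TY_{i,j},\qquad a_{i,j+1}=(a_{i,j},f_{i,j}),$$

$$e_{i,j}=Y_{i,j}-W_jf_{i,j}-\Theta_ja_{i,j}.$$

Each $a_{i,j}$ has dimension at most $d$. On the event of Assumption 3, $\|a_{i,j}\|\le2\sqrt dR\le\beta$. For $j\ge h$, the matrix $W_j$ has no columns, so $a_{i,j}=a_{i,h}$.

A rule also defines the set $P_j$ of windows tested at level $j$, the set $S_j$ of those that pass, and weights $\omega_{i,j}$. We start from $P_0=[M]$.

- For $j\le h$, let $S_j=\{i\in P_j:\|e_{i,j}\|\le\varepsilon_j\}$. Obtain $\omega_{i,j}$ by applying (7) to $P_j$, $S_j$ and $a_{i,j}$. If $j<h$, let $P_{j+1}=\{i\in S_j:\omega_{i,j}=1\}$.
- For $j>h$, let $P_j=S_{j-1}$, $\omega_{i,j}=\omega_{i,h}$ and $S_j=\{i\in P_j:\sqrt{\omega_{i,j}}\,\|e_{i,j}\|\le\varepsilon_j\}$.

The estimator builds a rule in stages $j=0,\dots,J-1$. Stage $j$ has three steps.

1. Form $[\mathbf X\mid\mathbf F\mid\mathbf Y]$ from the rows $\sqrt{\omega_{i,j}}\,[a_{i,j}^T\mid f_{i,j}^T\mid Y_{i,j+1}^T]$ for $i\in S_j$. Append *ridge rows*, on which $[\mathbf X\ \mathbf F]=\varepsilon_0I$ and $\mathbf Y=0$.
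2. Run TRIM with $S=S_j$ and $\lambda=\varepsilon_{j+1}/4$. Use $N=|P_j|/40$ if $j<h$, and $N=M$ otherwise.
3. Obtain $W_{j+1}$ and $\Theta_{j+1}$ by rounding $W$ and $(I-WW^T)\Psi^T$ entrywise to $\varepsilon_0\mathbb Z$.

The estimator reports failure if any call to TRIM exceeds $48^2M$ updates. Its output $\hat{\mathcal M}$ consists of the columns of $\Theta_J$ that multiply $\bar U_i$. Let $\hat G_k$ be the part of $\hat{\mathcal M}$ corresponding to $G_k^*$.

### D. Estimation Error for a General System

Let $O_j$ be the set of $i\in P_j$ for which block $j$ or block $j+1$ is not clean. Write

$$\Sigma_j(E)=\sum_{i\in E}\omega_{i,j}a_{i,j}a_{i,j}^T,\qquad V_j=\varepsilon_0^2I+\Sigma_j(S_j).$$

For $j\ge h$ we have $\Sigma_j=\Sigma_h$. The next lemma analyzes one stage.

**Lemma 4.** *Suppose that the event of Assumption 3 holds and that the pairs up to level $j<J$ satisfy Definition 4. Suppose also that $|O_j|\le N$ and $\Sigma_j(O_j)\preceq V_j/20$. Then stage $j$ produces a pair that satisfies Definition 4, and*

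$$\sqrt{\omega_{i,j}}\,\|e_{i,j+1}\|\le\varepsilon_{j+1}\tag{8}$$

*for all but at most $4N$ indices $i\in S_j$. If $j\ge h$, then (8) holds for all $i\in S_j\setminus O_j$.*

*Proof:* Since $\mathbf X^T\mathbf X=V_j$, the set $O=O_j\cap S_j$ is $\frac1{20}$-light. For $i\in S_j\setminus O_j$, substitute $Y_{i,j}=\Theta_ja_{i,j}+W_jf_{i,j}+e_{i,j}$ into (2). This gives

$$Y_{i,j+1}=\Psi^{*T}a_{i,j+1}+\Phi e_{i,j},$$

where $\Psi^*$ does not depend on $i$ and $\|\Psi^*\|\le5\Gamma\beta^j$. Including the ridge rows, the left side of (6) is at most $\Gamma\varepsilon_j(\sqrt M+5)\le\beta\varepsilon_j/16=\lambda/4$. So Lemma 2 applies.

The ridge rows of the inequality $\|Z(I-WW^T)\|\le\lambda$ give $\|(I-WW^T)\Psi^T\|\le\beta^{j+1}/4$. Its other rows show that, before rounding, the left side of (8) is at most $\lambda$ for $i\in K\cap S_j$. If $j\ge h$, then $s=0$, and the same quantity is at most $\frac14\lambda+\frac32\lambda\le\varepsilon_{j+1}/2$ for all $i\in S_j\setminus O_j$.

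Rounding changes each matrix by at most $d\varepsilon_0/2$ in norm. Hence Definition 4 holds, and $e_{i,j+1}$ changes by at most $3d^{3/2}R\varepsilon_0\le\varepsilon_{j+1}/4$. ∎

The learned rule depends on all of the data, so we need concentration bounds that hold for every rule. Let $S'=S_h\setminus O_h$, and let $\Omega$ be the set of $i\in S'$ whose blocks $h,\dots,J$ are all clean. For $E\subseteq P_h$, write $E^1=\{i\in E:\omega_{i,h}=1\}$. For a vector $g$ that multiplies $a_{i,h}$, let $g^u$ be the part that multiplies $\bar U_i$.

**Lemma 5.** *Under Assumptions 1–3, with probability at least $1-2\delta$, the event of Assumption 3 holds and every rule has the following properties.*

*(a) For all $j\le J$,*

$$|O_j|\le\tfrac9{400}|P_j|+\Lambda,\qquad \Sigma_j(O_j)\preceq\tfrac9{400}\Sigma_j(P_j)+\tau\Lambda V_{\min\{j,h\}}.$$

*(b) We have $|\Omega^1|\ge\frac\phi2|(S')^1|-\Lambda$ and $\Sigma_h(\Omega)\succeq\frac\phi2\Sigma_h(S')-\tau\Lambda V_h$.*

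*(c) If $\|\hat{\mathcal M}-\mathcal M\|>\beta^{-2}$, then at most $\Lambda$ indices $i\in\Omega$ satisfy $\|e_{i,J}\|\le\varepsilon_J$.*

*(d) For every $g$ with $\|g\|\le\beta^{J+1}$ and $\|g^u\|\ge\beta^{-2}$, at most $\Lambda$ indices $i$ satisfy $|g^Ta_{i,h}|\le\beta^{-3}$.*

We prove this lemma in the Appendix.

**Theorem 1.** *Suppose that Assumptions 1–3 and (4) hold. The estimator uses $O(JM^2d^2)$ operations, and with probability at least $1-2\delta$,*

$$\|\hat G_k-G_k^*\|\le\|\hat{\mathcal M}-\mathcal M\|\le\exp\big(-2\sqrt{M/M_0}\big).$$

*Proof:* Each stage has $O(M)$ iterations of cost $O(Md^2)$, which gives the running time.

We work on the event of Lemma 5. The objects at level $j$ depend only on the pairs up to level $j$. We may therefore apply Lemma 5 to a partly built rule by completing it arbitrarily.

*Step 1: removing the unexplained coordinates.* We show by induction that, for $j\le h$,

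$$|P_j|\ge2^{-j}M,\qquad |P_j\setminus S_j|\le|P_j|/5.\tag{9}$$

This holds for $j=0$ because $e_{i,0}=0$. Assume it for some $j\le h$. By (5), $|P_j|\ge40\Lambda/\tau$. Also,

$$\log\det(V_j/\varepsilon_0^2)\le d\log(1+M\beta^{2J+12})\le\Lambda.$$

Lemma 3 therefore gives

$$|\{i\in S_j:\omega_{i,j}=1\}|\ge\big(1-\tfrac15-\tfrac14-\tfrac1{20}\big)|P_j|=|P_j|/2.\tag{10}$$

Lemma 3 also gives $\Sigma_j(P_j)\preceq2V_j$. Since $\tau\Lambda=\phi/1600$, Lemma 5(a) yields $|O_j|\le|P_j|/40$ and

$$\Sigma_j(O_j)\preceq\tfrac{19}{400}V_j.\tag{11}$$

If $j<h$, then Lemma 4 applies. By (10), $|P_{j+1}|\ge|P_j|/2$. By (8), at most $|P_j|/10\le|P_{j+1}|/5$ members of $P_{j+1}$ fail the next test. This proves (9) for $j+1$.

*Step 2: many clean windows remain.* Apply Lemma 5(b), using (10), (11) and the bound on $|O_j|$ at $j=h$. We obtain

$$\varepsilon_0^2I+\Sigma_h(\Omega)\succeq\tfrac\phi4V_h,\qquad |\Omega^1|\ge\tfrac\phi5|P_h|-\Lambda>\Lambda.\tag{12}$$

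*Step 3: none of them is lost later.* We show by induction that, for $h\le j\le J$,

$$\Omega\subseteq S_j,\qquad\Sigma_h(P_j)\preceq2V_j.\tag{13}$$

This holds for $j=h$. If it holds for $j$, then (12) gives $V_j\succeq\frac\phi4V_h$, so $\tau\Lambda V_h\preceq V_j/400$. By Lemma 5(a), inequality (11) holds at level $j$ as well.

If $j<J$, Lemma 4 now gives $S_j\setminus O_j\subseteq S_{j+1}$. Since $\Omega\cap O_j=\emptyset$, we have $\Omega\subseteq S_{j+1}$. Moreover,

$$V_{j+1}\succeq V_j-\Sigma_h(O_j)\succeq\tfrac12V_j\succeq\tfrac12\Sigma_h(P_{j+1}),$$

which proves (13) for $j+1$.

By (12) and (13), more than $\Lambda$ indices in $\Omega$ satisfy $\|e_{i,J}\|\le\varepsilon_J$. Lemma 5(c) then forces $\|\hat{\mathcal M}-\mathcal M\|\le\beta^{-2}$. ∎

*Remark 1:* In [7], the admissible attack probability decreases with the number of Markov parameters. Here it depends only on $\nu$, and further parameters cost only more data. On the other hand, the bound of [7] remains available when $\nu\gg1/p$, where Theorem 1 does not apply.

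*Remark 2:* Stability and attack size enter only through $\log R$. If $A$ has spectral radius at most one and $x_0,w_t,v_t$ have norm at most $\eta\ge1$, we can take $\log R=O(\log\eta+n\log(T/\delta))$ plus a system constant. Then (4) holds for all large $M$. It fails for trajectories that grow exponentially in time.

## V. Retrieving the True System Exactly

Write $\hat{\mathcal M}=[\hat{\mathcal H}\ \ \hat{\mathcal T}]$, where $\hat{\mathcal H}$ has the size of $\mathcal H$. Let $Q$ consist of the left singular vectors of $\hat{\mathcal H}$ with singular values above $1/\beta$, and put

$$\psi_i=(Q^TY_{i,J},\,U_{i,J},\,U_{i,J+1}).$$

Run TRIM once more, with $[\mathbf X\mid\mathbf Y]$ formed from the rows $\sqrt{\omega_{i,h}}\,[\psi_i^T\mid Y_{i,J+1}^T]$ for $i\in S_J$. Use $S=S_J$, $s=0$, $\lambda=0$, $N=M$, and no ridge rows. Let $\Psi$ be the returned fit.

**Theorem 2.** *Suppose that Assumptions 1–3 hold, that the system is minimal, and that $k\ge\mu$. Suppose that (4) holds with $\Gamma$ replaced by $\max\{\Gamma,1/\sigma_n(\mathcal H)\}$. Then, with probability at least $1-2\delta$, the matrices $Q$ and $\Psi$ yield the order $n$ and a realization exactly similar to $(A,B,C,D)$. The total number of operations is polynomial in $M$ and $d$.*

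*Proof:* We use the enlarged $\Gamma$ and continue on the event of Theorem 1.

*Step 1: an exact recursion exists.* The matrix $\mathcal H$ has rank $n$. Weyl's inequality gives $\sigma_n(\hat{\mathcal H})\ge1/(2\Gamma)>1/\beta$, and all later singular values are at most $\beta^{-2}$. So $Q$ has $n$ columns. Since $\sigma_n(Q^T\mathcal H)\ge1/(2\Gamma)-\beta^{-2}>0$, the square matrix $Q^T\mathcal O$ is invertible.

The initial state of a clean block is therefore $(Q^T\mathcal O)^{-1}Q^T(Y-\mathcal TU)$. Hence there is a matrix $\Psi^*$ such that any two consecutive clean blocks $(U,Y)$ and $(U^+,Y^+)$, from any initial state, satisfy

$$Y^+=\Psi^{*T}(Q^TY,U,U^+).\tag{14}$$

Thus (6) holds with $\lambda=0$ and $O=O_J\cap S_J$.

*Step 2: the attacked rows are light.* Fix a unit vector $c=(c_1,c_2)$ with $c_1\in\mathbb R^n$. Let $g$ be the coefficient vector of the linear form

$$g^Ta_{i,h}=c_1^TQ^T\Theta_Ja_{i,h}+c_2^T(U_{i,J},U_{i,J+1}).$$

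Then $\|g\|\le2\beta^J$ and $g^u=(\hat{\mathcal H}^TQc_1,\ \hat{\mathcal T}^TQc_1+c_2)$. Since $\|\hat{\mathcal T}\|\le2\Gamma$, we have $\|c_1\|\le2\Gamma\|g^u\|$ and $\|c_2\|\le5\Gamma^2\|g^u\|$. So $\|g^u\|\ge1/(7\Gamma^2)\ge\beta^{-2}$.

By Lemma 5(d) and (12), some $i\in\Omega^1\subseteq S_J$ has $|g^Ta_{i,h}|>\beta^{-3}$. Hence $\sigma:=(g^TV_Jg)^{1/2}>\beta^{-3}$.

For $i\in S_J$, the entry $(\mathbf Xc)_i$ differs from $\sqrt{\omega_{i,h}}\,g^Ta_{i,h}$ by at most $\varepsilon_J=\beta^{-5}$. Both $\sqrt M\varepsilon_J$ and $\varepsilon_0\|g\|$ are at most $\sigma/1000$. Using (11) at level $J$, we obtain

$$\|\mathbf X_Oc\|\le\big(\sqrt{19/400}+0.001\big)\sigma\le0.219\,\sigma,\qquad\|\mathbf Xc\|\ge0.998\,\sigma.$$

So $O$ is $\frac1{20}$-light, and $\mathbf X$ has full column rank.

*Step 3: recovery.* Lemma 2 gives $\mathbf X(\Psi-\Psi^*)=0$, so $\Psi=\Psi^*$. Iterating (14) from a zero block with unit impulse inputs produces $D,CB,\dots,CA^{2n-1}B$ exactly. The Ho–Kalman algorithm then returns the realization. Since $n\le r\ell\le d$, these steps take time polynomial in $d$. ∎

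*Remark 3:* With $\ell=\nu$ and $k=\mu$, the requirement reads

$$T\ge\operatorname{poly}(n,m,r)\,(1-p)^{-\mu}\log^2(T\Gamma R/\delta).$$

The factor $(1-p)^{-\mu}$ is polynomial in $n$ whenever $p\mu=O(\log n)$. For a stable system, the recovered realization also gives the balanced truncations sought in [7], of every order and with no estimation error.

*Example 1:* Consider a network with positions $\theta_t\in\mathbb R^r$ and hidden velocities $\vartheta_t\in\mathbb R^r$, whose attack-free dynamics are

$$\theta_{t+1}=\theta_t+\vartheta_t,\qquad\vartheta_{t+1}=A_1\theta_t+A_2\vartheta_t+u_t,\qquad y_t=\theta_t.$$

Here $\nu=\mu=2$. If $-A_1$ is a graph Laplacian, then $A$ has the eigenvalue one, and the guarantees of [7], [8] do not apply. There are $\Theta(r^2)$ unknowns, so a single clean stretch needs length $\Omega(r)$ to determine them. At $p=1/200$, the expected wait for such a stretch is $e^{\Omega(r)}$. If the spectral radius is at most one and $\eta$ is as in Remark 2, Theorem 2 recovers the system with data and time polynomial in $r$, $\log(1+\|A\|)$, $\log\eta$ and $\log(1/\delta)$.

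## VI. Limits on the Attack Probability and the Trajectory Length

We now show that both indices are needed, even without sensor attacks and with unlimited computation.

**Theorem 3.** *Let $(A,B,C,D)$ be minimal, with indices $\nu$ and $\mu$. In each case below, there is an arbitrarily close minimal system with a different transfer function and indices at most $\nu$ and $\mu$. There are also attacks on the two systems that satisfy Assumption 1 with $x_0=0$ and $v_t=0$, for which the stated conclusion holds.*

*(a) If $p\ge1.4/\nu$, the two input-output processes have the same law.*

*(b) For every $p<1$, an estimator that recovers each of the two systems with probability at least $3/4$ needs $T\ge\frac12(1-p)^{-\mu}$.*

*Proof:* Small perturbations preserve minimality and do not increase the indices.

(a) Choose a small $z$ with $CA^jz=0$ for $j<\nu-1$ and $CA^{\nu-1}z\ne0$. Obtain $B'$ by adding $z$ to the first column of $B$. This changes the transfer function.

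Put $b=\lceil\nu/2\rceil$ and $q=1-(1-p)^b\ge1-e^{-0.7}>\frac12$. Let $I_j=\{jb,\dots,jb+b-1\}$. When the input matrix is $B$, the adversary waits for the first time $t'\in I_j+(b-1)$ with $\xi_{t'}=1$. If there is one, then with probability $1/(2q)$ it injects

$$w_{t'}=\sum_{t\in I_j}A^{t'-t}(B'-B)u_t.$$

This uses no future input. After time $t'$, its effect on the output is that of using $B'$ on $I_j$. Up to time $t'$, using $B'$ on $I_j$ has no effect on the output, because only powers of $A$ up to $2b-3\le\nu-2$ are involved.

The injections occur with probability $\frac12$, independently of one another and of the inputs. The data are therefore those of an attack-free system that chooses $B$ or $B'$ on each $I_j$ by a fair coin. Exchanging the roles of $B$ and $B'$ gives the same law.

(b) Choose $g\ne0$ orthogonal to $\mathcal R=\operatorname{Im}[B\cdots A^{\mu-2}B]$, where $\mathcal R=\{0\}$ if $\mu=1$. Choose a small $z$ with $Cz\ne0$, and put $A'=A+zg^T$. Then

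$$C(A')^\mu B-CA^\mu B=Cz\,g^TA^{\mu-1}B\ne0.$$

Run both systems with the same $u_t$ and $\xi_t$, and let every attack reset the state to zero. Until $\mu$ consecutive times pass without an attack, both states stay in $\mathcal R$, where $A$ and $A'$ agree. So the two data sets differ with probability at most $T(1-p)^\mu$.

Give the estimator the same random seed in both runs. It succeeds in both with probability at least $\frac12$, and it can do so only when the data differ. ∎

## VII. Conclusion

A minimal, partially observed linear system with Gaussian inputs and no noise other than attacks can be identified exactly by a polynomial-time estimator when $p\le1/(100\nu)$. This attack probability is optimal up to a universal constant. The trajectory length is optimal up to a factor polynomial in the dimensions and in the logarithms of the signal size and a condition number. We have not optimized the constant or the polynomial, and the latter is too large for practical use as stated. Persistent noise and exponentially growing trajectories are not covered.

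## Appendix: Proof of Lemma 5

*Counting rules.* A pair $(W_j,\Theta_j)$ has at most $r\ell d\le d^2/4$ entries. Each entry takes at most $3\beta^{2J+5}\le\beta^{5J}$ values. There are at most $\beta$ choices for the number of columns of $W_j$. Hence there are at most $\beta^{2J^2d^2}$ rules.

We fix a deterministic rule and apply Lemma 1 with $\zeta=4J^2d^2\log\beta$, so that $5\zeta+3\le\Lambda$. The bound $\|a_{i,j}\|\le\beta$ is used only to pass from a net to all vectors. We never condition on it.

*Part (a).* Let $\mathcal G_i$ be generated by $\mathcal F_{t(i,j)}$ and all inputs, past and future. By Assumption 1, the indicators $(\xi_t)_{t\ge t(i,j)}$ are independent of $\mathcal G_i$. Let $\chi_i$ indicate that block $j$ or $j+1$ of window $i$ is not clean. It is $\mathcal G_{i+1}$-measurable, and $q_i\le2\ell p\le1/50$.

Put $b_i=\sqrt{\omega_{i,j}}\,a_{i,j}$ for $i\in P_j$, and $b_i=0$ otherwise. For a fixed rule, both $b_i$ and the event $\{i\in P_j\}$ depend only on the inputs, the earlier windows, and blocks $0,\dots,j-1$ of window $i$. They are therefore $\mathcal G_i$-measurable. Taking $g_i=\mathbf 1\{i\in P_j\}$ in Lemma 1 proves the first inequality.

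For the second, apply Lemma 1 to $g_i(c)=\min\{1,(c^Tb_i)^2\}$ for every $c$ in a $\beta^{-2}$-net of the ball of radius $\beta^{J+6}$. Passing from a point of the ball to the net changes each $g_i$ by at most $2/\beta\le1/M$. So, throughout the ball,

$$\sum_i\chi_ig_i(c)\le\tfrac9{400}\sum_ig_i(c)+\Lambda.$$

Now take any $c$ with $c^TVc=1/\tau$, where $V=V_{\min\{j,h\}}$. By (5), $\|c\|\le1/(\varepsilon_0\sqrt\tau)\le\beta^{J+6}$. Lemma 3 gives $(c^Tb_i)^2\le1$, so $g_i(c)=(c^Tb_i)^2$. Since $\Lambda=\tau\Lambda\,c^TVc$, the matrix inequality follows by homogeneity.

*Part (b).* Repeat the argument with $t(i,h+2)$ in place of $t(i,j)$, with $S'$ in place of $P_j$, and with the weights and regressors of level $h$. Membership in $S'$ is then $\mathcal G_i$-measurable. Let $\chi_i$ indicate that blocks $h+2,\dots,J$ are clean, so $q_i=(1-p)^{(J-h-1)\ell}\ge\phi$. The lower bound in Lemma 1 gives both inequalities.

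*Part (c).* Now take $\mathcal G_i=\mathcal F_{t(i,h)}$. The vector $\bar U_i$ is standard Gaussian and independent of $\mathcal G_i$. The state $x_{t(i,h)}$ and the other entries of $a_{i,h}$ are $\mathcal G_i$-measurable.

The rule determines $\hat{\mathcal M}$. If $\|\hat{\mathcal M}-\mathcal M\|>\beta^{-2}$, fix a unit vector $c$ with $\|(\hat{\mathcal M}-\mathcal M)^Tc\|>\beta^{-2}$. Given $\mathcal G_i$, the variable

$$Z_i=c^T\big(\mathcal OA^{\bar k}x_{t(i,h)}+\mathcal M\bar U_i-\Theta_Ja_{i,h}\big)$$

is Gaussian with standard deviation above $\beta^{-2}$. So the event $|Z_i|\le\varepsilon_J$ has conditional probability at most $\beta^{-3}\le1/M$. By Lemma 1 with $g_i=1$, it occurs for at most $\Lambda$ indices. For $i\in\Omega$, equation (3) gives $Z_i=c^Te_{i,J}$, which proves (c).

*Part (d).* Keep the filtration of part (c), and take a $\beta^{-4}$-net inside the set of admissible $g$. For a net point $g'$, the event $|g'^Ta_{i,h}|\le2\beta^{-3}$ has conditional probability at most $2/\beta\le1/M$. By Lemma 1, it occurs for at most $\Lambda$ indices. Since $\|a_{i,h}\|\le\beta$, this proves (d) for all admissible $g$.

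*Union bound.* Each net has at most $(3\beta^{J+8})^d\le\beta^{J^2d^2}$ points. We have therefore applied Lemma 1 at most $(2J+6)\beta^{J^2d^2}\le\beta^{J^2d^2+1}$ times per rule. The total failure probability is at most $\beta^{3J^2d^2+1}e^{-\zeta}\le1/\beta\le\delta$. Assumption 3 contributes another $\delta$. ∎
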